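\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{An Exact Stability Threshold for Prototype Substitution in Multimodal Online Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unreliable sensors leave gaps in multimodal data streams. Prototypical Quantity Rebalancing (PNR) fills each gap with a cumulative class prototype, which is an average of past encoder outputs. The encoders are therefore trained on their own history. We ask when this feedback loop is stable, and answer the question for linear encoders with additive fusion. Let modality $m\in\{1,\dots,M\}$ be missing independently with probability $\lambda_m$. Under the squared loss, PNR converges on every data distribution with bounded, nondegenerate features if and only if
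\[
\kappa=1-\frac14\sum_m\lambda_m+\frac{(M-2)^2}{4\sum_m1/\lambda_m}\ \ge\ 0 .
\]
In particular, five modalities are always safe and six are not. The same number gives the exact worst-case loss of the limiting model. Under the cross-entropy loss no nonzero missing rate is safe. With only two modalities and step sizes of order $t^{-1/2}$, the model can diverge almost surely from every initialization, with regret of order $T^{3/2}$.
\end{abstract}

\begin{IEEEkeywords}
Federated Learning, Online Learning, Missing Modalities, Prototypes, Stability.
\end{IEEEkeywords}

\section{Introduction}
Devices in the Internet of Things observe their surroundings through several sensors and can store little of what they record. Multimodal online federated learning (MMO-FL) \cite{mmofl} trains a shared model on such streams while the raw data stay on the devices. Some sensors fail more often than others, so the modalities arrive in unequal amounts. Wang et al.\ \cite{qqr} call this \emph{quantity imbalance}.

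Their regret bound charges a term linear in the horizon for this imbalance, and they propose PNR as a remedy. The server keeps a running average of each encoder's output on each class. When a modality is missing from a sample, the client inserts the average for that sample's class and trains as usual. Their experiments favor PNR over zero padding and over discarding incomplete samples. Their theorems, however, concern training without PNR, and assume that the parameters remain bounded.

A prototype is a function of the encoders being trained, yet the gradient step treats it as a constant. One encoder adapts to the prototype of a second, the second adapts to the first, and the prototype then moves. This raises a question that, to our knowledge, has not been asked: \emph{for which missing rates is this loop stable?} We study it in a convex model, keeping the sampling noise, the local iterations and the cumulative averaging rule. Our contributions are the following.
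\begin{enumerate}
\item For the squared loss we find a necessary and sufficient condition, $\kappa\ge0$, that involves only the missing rates. When it holds, PNR converges. When it fails, there are data on which the regret is superlinear from every initialization (Theorem~\ref{th:main}).
\item We determine exactly how poor the limiting model can be. It is guaranteed to be no worse than the zero model precisely when $\kappa\ge1/2$ (Theorem~\ref{th:loss}).
\item For the cross-entropy loss we show that any nonzero missing rate can make the model diverge at the fastest order that the step sizes permit (Theorem~\ref{th:ce}).
\item We show that, for the squared loss, deliberately discarding readings from the more reliable sensors always restores stability (Corollary~\ref{co:thin}).
\end{enumerate}

Section II discusses earlier work. Sections III and IV specify the model and the training procedure. Section V states the main results, Section VI gives the stabilizing rule, and Section VII concludes. The main proofs are in the appendices.

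\section{Related Work}
\subsection{Prototypes in Multimodal Federated Learning}
FedProto \cite{fedproto} exchanges class means among clients to regularize their local models. Bao et al.\ \cite{bao} use class means as stand-ins for missing modalities. The online version with cumulative averages is due to \cite{mmofl,qqr}. Recent work analyzes the bias caused by including placeholders in prototype averages \cite{fedmgs}. Feedback has also been noticed when prototypes serve as alignment targets: \cite{loop} studies the reuse of biased prototypes under class imbalance, and \cite{maturity} describes an instability caused by immature prototypes. We know of no earlier convergence theorem, divergence theorem or stability criterion for the substitution loop.

\subsection{Gradient Methods with Missing Data}
Genans and Scornet \cite{richardson} compute the gradient bias caused by imputation and reduce it by extrapolation. Ray Choudhury et al.\ \cite{lean} obtain minimax guarantees for logistic regression without imputing. Our concern is a different effect. Here the imputed values follow the trained model, so the expected update need not be the gradient of any fixed objective.

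\subsection{Stability of Bootstrapping}
The closest mathematical precedent is temporal-difference learning, which also treats a model-dependent quantity as constant. With linear features it converges under on-policy sampling and can diverge otherwise \cite{baird,tvr}. Slowly updated target networks, analyzed in \cite{target}, resemble cumulative prototypes. We take from this literature the idea of testing the symmetric part of the expected update. Our passage from the mean dynamics to the stochastic algorithm is the usual two-time-scale argument \cite{konda}, which we write out. The criterion, the identity behind it and the divergent examples are specific to prototype substitution.

\section{System Model}
Table~\ref{tab:not} lists the main symbols.
\begin{table}[ht]
\centering\caption{Main Symbols}\label{tab:not}
\begin{tabular}{ll}\toprule
$K,N,E$ & Clients, samples per client and round, local iterations\\
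$M,T$ & Modalities, global rounds\\
$\lambda_m,\ p_m=1-\lambda_m$ & Missing rate and availability of modality $m$\\
$\Theta=(\theta^1,\dots,\theta^M)$ & Encoders\\
$\mu^m_y,\ v^m_y$ & Class mean of the input, cumulative prototype\\
$F,\ \tilde F$ & Loss on complete samples, loss after substitution\\\bottomrule
\end{tabular}
\end{table}

A sample has a label $y$ from a finite set and feature vectors $x^1,\dots,x^M$, which may be outputs of frozen backbones. Each encoder $\theta^m$ is a matrix with $D$ rows, and the head adds the encoder outputs. The complete-data loss is
\[
F(\Theta)=\Ex\,\ell\Big(\sum_m\theta^mx^m,\ y\Big).
\]
We consider the squared loss $\ell(u,y)=\frac12|u-Y|^2$, where $Y\in\mathbb R^D$ is any encoding of $y$, and the binary cross-entropy $\ell(u,y)=\log(1+e^{-yu})$, where $y=\pm1$. In both cases $F$ is convex in the whole trainable model, as \cite{qqr} assumes. Throughout, $|\cdot|$ is the Euclidean or Frobenius norm.

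Let $P^m\in\{0,1\}$ indicate that modality $m$ is available, and put $\mu^m_y=\Ex[x^m\mid y]$. We write $\Theta\mu$ for the collection $(\theta^m\mu^m_y)_{m,y}$.

\begin{assumption}\label{as:stream}
The rounds are independent and identically distributed, and each satisfies the following.
(i) For a sample chosen uniformly among the $KN$ samples, $y,P^1,\dots,P^M$ are independent, every class has positive probability, and $\Pr(P^m=0)=\lambda_m<1$.
(ii) Given all labels and indicators, the features of each sample follow the class-conditional law of its label.
(iii) Each modality is available in at least one sample of each class.
\end{assumption}

Part (iii) ensures that the prototypes are defined. It is compatible with (i) when $KN$ is large enough: reserve one complete sample per class and draw the rest from the residual law. The assumption allows label proportions to differ across clients.

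\begin{assumption}\label{as:data}
The features are bounded. The within-class covariance $\Sigma=\Ex\,\mathrm{Cov}(x\mid y)$ of the stacked vector $x=(x^1,\dots,x^M)$ satisfies $\Sigma\succeq\sigma I$ for some $\sigma>0$.
\end{assumption}

We evaluate the models $\Theta^t$ on complete samples:
\[
\Reg_T=\sum_{t=1}^T\big(\Ex F(\Theta^t)-\inf F\big).
\]
The expected regret against the best model in hindsight is at least this large. A learner that never updates has $\Reg_T=O(T)$, so superlinear regret is worse than not training.

\section{The Workflow of MMO-FL with Prototype Substitution}
Fix arbitrary initial values $\Theta^1,v^1$ and step sizes $\eta_t=\eta t^{-\alpha}$, with $\eta>0$ and $0<\alpha<1$. We follow the displayed update equations of \cite{qqr}, with all readings of normal quality. Those equations contain no projection, weight decay or normalization, although the accompanying text recommends normalizing prototypes.

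\subsubsection{Client -- Substitution}
Given prototypes $v$, the output and its expected loss are
\[
\tilde u=\sum_m\big[P^m\theta^mx^m+(1-P^m)v^m_y\big],\qquad \tilde F(\Theta,v)=\Ex\,\ell(\tilde u,y).
\]
If $\lambda_m=0$, then $v^m$ is never used, and we omit it from $v$.

\subsubsection{Client -- Local Update}
Starting from $\Theta^t$ and holding $v^t$ fixed, each client takes $E$ gradient steps of size $\eta_t/E$ on the average of $\ell(\tilde u,y)$ over its new samples.

\subsubsection{Server -- Model Update}
The server averages the local models, which gives
\begin{equation}\label{eq:model}
\Theta^{t+1}=\Theta^t-\eta_tG^t+R^t,\qquad \Ex[G^t\mid\text{past}]=\nabla_\Theta\tilde F(\Theta^t,v^t).
\end{equation}
Here $G^t$ is the average gradient at $\Theta^t$, and $R^t$ accounts for the movement during local steps. For the squared loss, $R^t$ is affine in $(\Theta^t,v^t)$, with coefficients that are $O(\eta_t^2)$ and depend only on the data of round $t$. For cross-entropy the gradients and Hessians are bounded, so $|R^t|=O(\eta_t^2)$.

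\subsubsection{Server -- Prototype Update}
Let $\hat\mu^{t,m}_y$ be the average of the local means of the available $x^m$ in class $y$, over the clients that have such samples. It is bounded and unbiased for $\mu^m_y$. The cumulative prototypes obey
\begin{equation}\label{eq:proto}
v^{t+1}=v^t+\frac1t\big(\Theta^t\hat\mu^t-v^t\big)=\frac1t\sum_{s=1}^t\Theta^s\hat\mu^s .
\end{equation}

An \emph{equilibrium} is a pair $(\Theta^\circ,v^\circ)$ with $\nabla_\Theta\tilde F(\Theta^\circ,v^\circ)=0$ and $v^\circ=\Theta^\circ\mu$.

\section{Theoretical Analysis}
The analysis has three stages: (1) stability under the squared loss, (2) the quality of the limit, and (3) the cross-entropy loss.

\subsection{PNR with the Squared Loss: The Stability Threshold}
Put $\Lambda=\sum_m\lambda_m$, the expected number of missing modalities, and define the \emph{stability margin}
\begin{equation}\label{eq:kappa}
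\kappa=1-\frac\Lambda4+\frac{(M-2)^2}{4\sum_m1/\lambda_m}.
\end{equation}
The last term is read as zero if some $\lambda_m=0$.

\begin{theorem}\label{th:main}
Consider the squared loss under Assumption~\ref{as:stream}.

(a) If $\kappa\ge0$, every distribution satisfying Assumption~\ref{as:data} has a unique equilibrium. From every initialization, for some $\rho>0$,
\[
\Ex|\Theta^t-\Theta^\circ|^2+\Ex|v^t-v^\circ|^2=O(t^{-\rho}).
\]

(b) If $\kappa<0$, there is a two-class distribution with scalar features, depending only on the missing rates and satisfying Assumption~\ref{as:data}, for which
\[
\limsup_{T\to\infty}\frac{\Reg_T}{T\log^2T}>0 .
\]
This holds for every initialization and all $K,N,E,\eta,\alpha$.
\end{theorem}
\begin{proof}See Appendices A--C.\end{proof}

Thus $\Lambda\le4$ always suffices, and it is also necessary if one sensor never fails. The distribution in (b) is tuned so that no equilibrium exists. The next result shows that instability of the mean dynamics needs no such tuning. It also shows that changing the memory of the prototypes does not move the threshold. An exponential moving average with relative rate $\gamma>0$ has the mean flow
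\begin{equation}\label{eq:flow}
\dot\Theta=-\nabla_\Theta\tilde F(\Theta,v),\qquad \dot v=\gamma(\Theta\mu-v).
\end{equation}

\begin{proposition}\label{pr:flow}
Consider the squared loss and any $\gamma>0$. If $\kappa\ge0$, then \eqref{eq:flow} is globally exponentially stable under Assumption~\ref{as:data}. If $\kappa<0$, it has an exponentially growing mode for a nonempty open set of class means and covariances.
\end{proposition}
\begin{proof}See Appendix C.\end{proof}

\subsection{PNR with the Squared Loss: The Limiting Model}
Convergence does not guarantee a useful model. The margin also determines the worst case exactly.

\begin{theorem}\label{th:loss}
Let $\kappa\ge0$. Over all distributions satisfying Assumption~\ref{as:data} and all label encodings with $F(0)>0$,
\[
\sup\frac{F(\Theta^\circ)}{F(0)}=
\begin{cases}
1,&\kappa\ge1/2,\\[2pt]
\dfrac1{4\kappa(1-\kappa)},&0<\kappa<1/2,\\[6pt]
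\infty,&\kappa=0.
\end{cases}
\]
\end{theorem}
\begin{proof}See Appendix D.\end{proof}

For two modalities, $\kappa=1-\Lambda/4>1/2$. With the squared loss, PNR then always converges and never ends up worse than the zero model. Both conclusions fail for cross-entropy.

\subsection{PNR with the Cross-Entropy Loss}
\begin{theorem}\label{th:ce}
Consider the cross-entropy loss under Assumption~\ref{as:stream}, with $M=2$ and $(\lambda_1,\lambda_2)\ne(0,0)$. There are $\delta>0$ and a six-point distribution satisfying Assumption~\ref{as:data}, both depending only on the missing rates, with the following properties. The loss $F$ has a unique minimizer. Yet for every initialization and all $K,N,E,\eta,\alpha$, almost surely
\[
\liminf_{t\to\infty}\frac{|\Theta^t|}{t^{1-\alpha}}\ge\frac{\delta\eta}2 .
\]
Moreover, $\Reg_T\asymp T^{2-\alpha}$.
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

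In the example, the second encoder makes a negative correction to the first on some samples. Its prototype applies that correction to samples that do not need it, and the first encoder grows to compensate. The complete samples then call for a larger correction, which enlarges the prototype again.

For $\alpha=1/2$ the regret has order $T^{3/2}$. By contrast, discarding incomplete samples is ordinary stochastic gradient descent on $p_1p_2F$ and has sublinear regret. The example satisfies the convexity, Lipschitz and smoothness assumptions of \cite{qqr}, so these do not imply its bounded-parameter assumption once PNR is used. The divergence extends to $M>2$ by adding modalities whose features are zero.

\section{Rebalancing by Thinning}
Let $\lambda_A$ and $\lambda_H$ be the arithmetic and harmonic means of the missing rates. Then \eqref{eq:kappa} becomes
\begin{equation}\label{eq:amhm}
\kappa=1-\Big(1-\frac1M\Big)\lambda_H-\frac M4(\lambda_A-\lambda_H).
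\end{equation}
The first two terms have a positive sum. For the squared loss, instability is therefore caused by \emph{unequal} missing rates, and clients can remove it locally. Let $\lambda_*=\max_m\lambda_m$. \emph{Thinning} keeps each available reading of modality $m$ for the gradient step independently with probability $(1-\lambda_*)/p_m$, and substitutes the prototype otherwise. Prototypes are still computed from all available readings.

\begin{corollary}\label{co:thin}
Consider the squared loss under Assumptions~\ref{as:stream} and~\ref{as:data}. PNR converges for all missing rates and all distributions if and only if $M\le5$. With thinning it converges for every $M$. If in addition $\lambda_*\le1/2$, the limit with thinning satisfies $F(\Theta^\circ)\le F(0)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{le:q} below, $\kappa$ is a minimum of affine functions of $\lambda$. It is thus concave on $[0,1]^M$ and is minimized at a vertex. At the all-ones vertex it equals $1/M$, and at any other vertex it is at least $1-(M-1)/4$. This settles $M\le5$. For $M\ge6$, the rates $(0,0.9,\dots,0.9)$ give $\kappa<0$.

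After thinning, \eqref{eq:model} and \eqref{eq:proto} hold with all rates equal to $\lambda_*$. By \eqref{eq:amhm}, the margin is then $1-\lambda_*+\lambda_*/M$. Apply Theorems~\ref{th:main} and~\ref{th:loss}.
\end{proof}

Table~\ref{tab:ex} evaluates these formulas in a few cases.
\begin{table}[ht]
\centering\caption{Exact Values for the Squared Loss}\label{tab:ex}
\begin{tabular}{clcc}\toprule
$M$ & Missing rates & $\kappa$ & Worst $F(\Theta^\circ)/F(0)$\\\midrule
2 & $(0,0.9)$ & $31/40$ & $1$\\
6 & $(0,0.9,\dots,0.9)$ & $-1/8$ & can diverge\\
6 & the same, thinned & $1/4$ & $4/3$\\
21 & $(0,0.25,\dots,0.25)$ & $-1/4$ & can diverge\\
21 & the same, thinned & $16/21$ & $1$\\\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Substituting cumulative prototypes turns a convex learning problem into a feedback system. For the squared loss, one explicit function of the missing rates decides its stability and its worst-case limiting loss. For cross-entropy, arbitrarily rare outages can cause divergence. These are worst-case results for linear encoders and a fixed head, and they do not contradict the experiments in \cite{qqr}. Trainable heads, normalized prototypes and correlated outages remain open.

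\appendices
\section{Two Lemmas}
In the appendices, $c$ and $C$ are positive constants that do not depend on time and may change from line to line. Appendices A--D concern the squared loss.

Let $Q$ be the symmetric matrix with $Q_{mm}=1$ and $Q_{mn}=(p_m+p_n)/2$ for $m\neq n$, so that
\begin{equation}\label{eq:q}
\omega^\top Q\omega=\Big(\sum_m\omega_m\Big)\Big(\sum_mp_m\omega_m\Big)+\sum_m\lambda_m\omega_m^2 .
\end{equation}

\begin{lemma}\label{le:q}
For $\lambda\in[0,1]^M$, we have $\min\{\omega^\top Q\omega:\one^\top\omega=1\}=\kappa$ and $Q\succeq\kappa\one\one^\top$.
\end{lemma}
\begin{proof}
If $\one^\top\omega=1$, then \eqref{eq:q} equals $1-\Lambda/4+\sum_m\lambda_m(\omega_m-\frac12)^2$. The numbers $\omega_m-\frac12$ are constrained only to sum to $1-M/2$. By Cauchy--Schwarz, the minimum of the last sum is $(1-M/2)^2/\sum_m\lambda_m^{-1}$, or zero if some $\lambda_m=0$. If $\one^\top\omega=0$, then \eqref{eq:q} is nonnegative. The matrix inequality follows by homogeneity.
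\end{proof}

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm of random vectors. Given $(\Theta,v)$, define
\[
a_m=\theta^m\mu^m_y,\quad b_m=v^m_y,\quad d_m=a_m-b_m,\quad \xi_m=\theta^m(x^m-\mu_y^m),\quad U=\sum_m(p_ma_m+\lambda_mb_m).
\]
Then $\tilde u-Y=(U-Y)+\sum_m(P^m-p_m)d_m+\sum_mP^m\xi_m$. The three summands are orthogonal, and independence of the indicators gives
\begin{equation}\label{eq:Ft}
2\tilde F=\|U-Y\|^2+\sum_mp_m\lambda_m\|d_m\|^2+\Big\|\sum_mp_m\xi_m\Big\|^2+\sum_mp_m\lambda_m\|\xi_m\|^2 .
\end{equation}
Let $\tilde F_0$ be the quadratic part of $\tilde F$, obtained by setting $Y=0$. Define three quadratic forms:
\[
\Psi=\tilde F_0+\frac12\sum_m\lambda_m\|b_m\|^2,\qquad
g=\sum_{m,n}Q_{mn}\langle\xi_m,\xi_n\rangle,\qquad
\mathcal D=\|U\|^2+\sum_m\lambda_m(1+p_m)\|d_m\|^2+g .
\]

\begin{lemma}\label{le:id}
The form $\Psi$ is positive definite in $(\Theta,v)$, and
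\begin{equation}\label{eq:id}
\nabla_v\Psi\cdot(\Theta\mu-v)-\sum_m\frac1{p_m}\nabla_{\theta^m}\Psi\cdot\theta^m=-\mathcal D .
\end{equation}
If $\kappa\ge0$, then $\mathcal D$ is positive definite.
\end{lemma}
\begin{proof}
We have $2\tilde F_0\ge\|\sum_mP^m\xi_m\|^2\ge\sigma\sum_mp_m|\theta^m|^2$. Every class has positive probability, so $\Psi$ is positive definite.

The left side of \eqref{eq:id} is the derivative of $\Psi$ in the direction in which $\theta^m$ changes by $-\theta^m/p_m$ and $b_m$ changes by $d_m$. In that direction,
\[
U'=\sum_m(-a_m+\lambda_md_m)=-U,\qquad d_m'=-\frac{a_m}{p_m}-d_m,\qquad \xi_m'=-\frac{\xi_m}{p_m}.
\]
By \eqref{eq:Ft}, the derivative equals
\[
-\|U\|^2-\sum_m\lambda_m\langle d_m,\ a_m+p_md_m-b_m\rangle-\Big\langle\sum_mp_m\xi_m,\sum_m\xi_m\Big\rangle-\sum_m\lambda_m\|\xi_m\|^2 .
\]
This is $-\mathcal D$, by \eqref{eq:q}.

The Gram matrix $\Gamma_{mn}=\langle\xi_m,\xi_n\rangle$ satisfies $\Gamma\succeq\sigma\,\mathrm{diag}(|\theta^m|^2)$ by Assumption~\ref{as:data}. If $\kappa\ge0$, then $Q\succeq0$. Since $Q$ has unit diagonal, $g=\mathrm{tr}(Q\Gamma)\ge\sigma|\Theta|^2$. Hence $\mathcal D\ge0$, and $\mathcal D=0$ forces first $\Theta=0$ and then $v=0$.
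\end{proof}

\section{Proof of Theorem~\ref{th:main}(a)}
\emph{The equilibrium.} The equilibrium conditions form a square linear system. A solution of the homogeneous system has $\nabla_\Theta\Psi=0$ and $v=\Theta\mu$. It therefore has $\mathcal D=0$ by \eqref{eq:id}, and so it is zero. Thus the equilibrium exists and is unique.

\emph{Coordinates.} Let $H\succ0$ be the Hessian of $\Psi$ in $\Theta$. Let $Lz$ be the minimizer of $\Psi(\cdot,z)$, which is linear in $z$. Put $Jz=(Lz)\mu-z$ and $W(z)=\Psi(Lz,z)$. The form $W$ is positive definite. Since $\nabla_\Theta\Psi(Lz,z)=0$, Lemma~\ref{le:id} gives
\begin{equation}\label{eq:W}
\nabla W(z)\cdot Jz=-\mathcal D(Lz,z)\le-cW(z).
\end{equation}
Set $z_t=v^t-v^\circ$ and $e_t=\Theta^t-\Theta^\circ-Lz_t$. Then $\nabla_\Theta\tilde F(\Theta^t,v^t)=He_t$, and \eqref{eq:model}--\eqref{eq:proto} become
\begin{align*}
z_{t+1}&=z_t+t^{-1}(Jz_t+e_t\mu+\zeta_t),\\
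e_{t+1}&=e_t-\eta_t(He_t+\zeta'_t)+R^t-L(z_{t+1}-z_t).
\end{align*}
Here $\zeta_t$ and $\zeta_t'$ have conditional mean zero. Each of $|\zeta_t|$, $|\zeta'_t|$ and $|R^t|/\eta_t^2$ is at most $C(1+|z_t|+|e_t|)$.

\emph{Second moments.} Let $X_t=\Ex W(z_t)$ and $V_t=\Ex|e_t|^2$, which are finite. Expanding $W$ and using \eqref{eq:W} and Young's inequality, we get for large $t$
\begin{equation}\label{eq:X}
X_{t+1}\le(1-c/t)X_t+CV_t/t+C/t^2 .
\end{equation}
The conditional mean of $e_{t+1}$ differs from $(I-\eta_tH)e_t$ by at most $C(\eta_t^2+1/t)(1+|z_t|+|e_t|)$. Its conditional variance is at most $C\eta_t^2(1+|z_t|^2+|e_t|^2)$. Put $\alpha'=\min\{\alpha,2-2\alpha\}\in(0,1)$, so that $\eta_t^2+1/(t^2\eta_t)\le C\eta_tt^{-\alpha'}$. Young's inequality gives, for large $t$,
\begin{equation}\label{eq:V}
V_{t+1}\le(1-c\eta_t)V_t+C\eta_tt^{-\alpha'}(1+X_t).
\end{equation}
Let $Z_t=X_t+Bt^{\alpha-1}V_t$. Since $t^{\alpha-1}\eta_t=\eta/t$, a large constant $B$ lets the contraction in \eqref{eq:V} absorb the term $CV_t/t$ in \eqref{eq:X}. For large $t$ this yields
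\[
Z_{t+1}\le(1-c/t)Z_t+Ct^{-1-\alpha'}.
\]
By induction, $Z_t=O(t^{-\rho})$ for any $0<\rho<\min\{c,\alpha'\}$. In particular $X_t$ is bounded, and induction in \eqref{eq:V} gives $V_t=O(t^{-\alpha'})$. \hfill$\square$

\section{Proofs of Theorem~\ref{th:main}(b) and Proposition~\ref{pr:flow}}
\emph{A scalar family.} Let $y=\pm1$ be equiprobable, $D=1$ and $Y=y$. Let $x=y\mu+n\in\mathbb R^M$, where $n$ is bounded, centered and independent of $y$, with covariance $\Sigma\succ0$. Any such $\Sigma$ is attained by applying $\Sigma^{1/2}$ to independent random signs. With $\circ$ denoting the entrywise product, put
\[
\Pi=\Ex[PP^\top],\quad D_p=\mathrm{diag}(p_m),\quad S=D_p^{-1}(\Pi\circ\Sigma),\quad \beta=D_p\mu,
\]
\[
H=\Pi\circ(\mu\mu^\top+\Sigma),\qquad A=\beta\mu^\top+\Pi\circ\Sigma=D_p(\mu\mu^\top+S).
\]
The matrix $\Pi\circ\Sigma$ is positive definite, because it dominates a positive multiple of $D_p$. If $v^m_y=y\mu_m\bar\theta_m$ for some $\bar\theta\in\mathbb R^M$, then
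\begin{equation}\label{eq:grad}
\nabla_\Theta\tilde F=\Ex[(P\circ x)(\tilde u-y)]=H(\Theta-\bar\theta)+A\bar\theta-\beta .
\end{equation}
Indeed, the coefficient of $\Theta$ is $H$, and at $\Theta=\bar\theta$ we have $\tilde u=y\mu^\top\bar\theta+(P\circ n)^\top\bar\theta$.

Let $\omega$ be a minimizer in Lemma~\ref{le:q}. For $\Sigma=s(\omega\omega^\top+\epsilon I)$ with $s,\epsilon>0$,
\begin{equation}\label{eq:fam}
\one^\top S\one=s(\kappa+\epsilon M),\qquad \one^\top\Sigma\one=s(1+\epsilon M).
\end{equation}

\emph{Choice of the data.} Suppose $\kappa<0$. Choose $\epsilon$ and $s$ so that $\one^\top S\one=-1$, and set $\mu=S\one$. Then $\mu^\top\one=-1$, so $A\one=0$. Take $\varphi\ne0$ with $\varphi^\top A=0$. If $\varphi^\top\beta$ were zero, we would have $\varphi^\top(\Pi\circ\Sigma)=0$, which is impossible. Normalize $\varphi^\top\beta=1$.

\emph{Growth of the mean.} Let $\vartheta_t=\Ex\Theta^t$ and $\bar\vartheta_t=\frac1{t-1}\sum_{j<t}\vartheta_j$ for $t\ge2$. By \eqref{eq:proto}, $\Ex v^{t,m}_y=y\mu_m(\bar\vartheta_t)_m$. The update is affine in the state, and the new data are independent of the state. Hence
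\begin{equation}\label{eq:mean}
\vartheta_{t+1}=\vartheta_t-\eta_t\big(H(\vartheta_t-\bar\vartheta_t)+A\bar\vartheta_t-\beta\big)+r_t,
\qquad |r_t|\le C\eta_t^2(1+|\vartheta_t|+|\bar\vartheta_t|).
\end{equation}
Multiply by $\varphi^\top/(t\eta_t)$ and use $(\vartheta_t-\bar\vartheta_t)/t=\bar\vartheta_{t+1}-\bar\vartheta_t$:
\begin{equation}\label{eq:tel}
\frac1t=\varphi^\top H(\bar\vartheta_{t+1}-\bar\vartheta_t)+\frac{\varphi^\top(\vartheta_{t+1}-\vartheta_t)}{t\eta_t}-\frac{\varphi^\top r_t}{t\eta_t}.
\end{equation}
Put $B_T=1+\max_{t\le T}\frac1t\sum_{j\le t}|\vartheta_j|$. For nonincreasing weights $q_t\ge0$, summation by parts gives
\[
\sum_{t\le T}q_t|\vartheta_t|\le B_T\sum_{t\le T}q_t .
\]
With $q_t=\eta_t$, \eqref{eq:mean} yields $|\vartheta_{T+1}|\le CB_TT^{1-\alpha}$.

Now sum \eqref{eq:tel} over $2\le t\le T$. The first term telescopes and contributes at most $CB_T$. By summation by parts, the second contributes at most
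\[
C\Big(1+T^{\alpha-1}|\vartheta_{T+1}|+\sum_{t\le T}t^{\alpha-2}|\vartheta_t|\Big)\le CB_T .
\]
The third contributes at most $CB_T\sum_tt^{-1-\alpha}\le CB_T$. Thus $\log T\le CB_T$, which implies
\[
\limsup_{T\to\infty}\frac1{T\log T}\sum_{t\le T}|\vartheta_t|>0 .
\]
Finally, $F(\Theta)\ge\frac12\Theta^\top\Sigma\Theta$ and $\inf F\le F(0)=\frac12$. Jensen's inequality and Cauchy--Schwarz give
\[
\Reg_T\ge\frac cT\Big(\sum_{t\le T}|\vartheta_t|\Big)^2-\frac T2 ,
\]
and Theorem~\ref{th:main}(b) follows. \hfill$\square$

\emph{Proof of Proposition~\ref{pr:flow}.} Let $\kappa\ge0$. Deviations from the equilibrium follow \eqref{eq:flow} with $\tilde F_0$ in place of $\tilde F$. Along them, \eqref{eq:id} gives
\[
\frac d{dt}\Big(\Psi+\frac\gamma2\sum_m\frac{|\theta^m|^2}{p_m}\Big)=-|\nabla_\Theta\Psi|^2-\gamma\mathcal D .
\]
A positive definite quadratic form with negative definite derivative proves exponential stability.

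Let $\kappa<0$, and replace the vector $\mu$ chosen above by $r\mu$. By the matrix determinant lemma, $\det A/\det(\Pi\circ\Sigma)$ is affine in $r^2$. It equals $1$ at $r=0$ and $0$ at $r=1$, so $\det A<0$ for $r>1$. By \eqref{eq:grad}, the flow has a mode $e^{\zeta t}$ with $\zeta>0$ whenever
\[
\det\big((\zeta+\gamma)(\zeta I+H)+\gamma(A-H)\big)=0 .
\]
This determinant is negative at $\zeta=0$ and positive for large $\zeta$, so it has a positive root. An eigenvalue with positive real part persists under small changes of the class means and covariance. \hfill$\square$

\section{Proof of Theorem~\ref{th:loss}}
\emph{Upper bound.} At the equilibrium, $d_m=0$ whenever $\lambda_m>0$, and $U=\sum_ma_m$. Differentiate \eqref{eq:Ft} in the direction $(\theta^m/p_m)_m$ with $v$ fixed. This gives $\langle U-Y,U\rangle+g=0$. With $r=\|Y-U\|/\|Y\|$,
\[
0\le g=\langle Y-U,Y\rangle-\|Y-U\|^2\le r(1-r)\|Y\|^2 ,
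\]
so $r\le1$. Also $2F(\Theta^\circ)=\|Y-U\|^2+\|\sum_m\xi_m\|^2$, and Lemma~\ref{le:q} gives $g\ge\kappa\|\sum_m\xi_m\|^2$. For $\kappa>0$ we conclude that
\begin{equation}\label{eq:ratio}
\frac{F(\Theta^\circ)}{F(0)}\le\max_{0\le r\le1}\Big(r^2+\frac{r(1-r)}\kappa\Big).
\end{equation}
If $\kappa\ge1/2$, the maximum is $1$. Otherwise it is $1/(4\kappa(1-\kappa))$, attained at $r=1/(2(1-\kappa))$.

\emph{Sharpness.} Fix $r\in(0,1)$ and $\epsilon>0$ in the scalar family of Appendix C. Choose $s$ so that $\one^\top S\one=r(1-r)$, and set $\mu=S\one/r$. Then $\mu^\top\one=1-r$ and $A\one=\beta$, so $\Theta^\circ=\one$. By \eqref{eq:fam},
\[
\frac{F(\Theta^\circ)}{F(0)}=r^2+\one^\top\Sigma\one=r^2+r(1-r)\frac{1+\epsilon M}{\kappa+\epsilon M}.
\]
Let $\epsilon\to0$ and take the supremum over $r$. The result matches \eqref{eq:ratio} if $\kappa>0$ and is infinite if $\kappa=0$. \hfill$\square$

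\section{Proof of Theorem~\ref{th:ce}}
\emph{Step 1: the data.} Relabel the modalities so that $\lambda_2>0$. Choose $\epsilon>0$ so small that
\[
h:=\tfrac14\log(1/\epsilon)\ge1,\qquad \min\{p_2\sqrt\epsilon,\lambda_2\}\ge176\epsilon,\qquad 20\epsilon^{3/2}\le p_1p_2 ,
\]
and put $\delta=p_1p_2\epsilon/4$. Let $y=\pm1$ be equiprobable and $(x^1,x^2)=y(z_1,z_2)$. The vector $z$ is independent of $y$ and equals
\[
\mathsf a=(1,0),\qquad \mathsf b=(200,-10),\qquad \mathsf c=(-21,1)
\]
with probabilities $\frac12-\epsilon$, $\frac12$ and $\epsilon$, respectively.

Since $10\mathsf a+\mathsf b+10\mathsf c=0$ and $\mathsf a,\mathsf b$ are linearly independent, the origin is interior to the triangle with these vertices. Hence Assumption~\ref{as:data} holds and $F$ is strictly convex. Writing $\Theta=w=(w_1,w_2)$, we also have
\begin{equation}\label{eq:coer}
c|w|\le\epsilon\max_{z}(-z\cdot w)\le F(w)\le\log2+C|w| .
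\end{equation}
In particular, $F$ has a unique minimizer. Put $n_1=\Ex z_1\ge100$ and $n_2=-\Ex z_2\ge4.9$.

\emph{Step 2: drift estimates.} Define the signed prototypes $\nu_{1,y}=yv^1_y$ and $\nu_{2,y}=-yv^2_y$, using \eqref{eq:proto} for $v^1$ even if $\lambda_1=0$. Let $\nu_i=\min_y\nu_{i,y}$. The margin $y\tilde u$ equals $z\cdot w$ on a complete sample. It equals $w_1z_1-\nu_{2,y}$ if only modality 2 is missing, and $\nu_{1,y}+w_2z_2$ if only modality 1 is missing. The drift of $w_i$ is
\[
\Delta_i=-\frac{\partial\tilde F}{\partial w_i}=\Ex\frac{P^iz_i}{1+e^{y\tilde u}}.
\]

\textbf{(D1)} \emph{If $w_1\le2h$ or $w_1\le\nu_2$, then $\Delta_1\ge\delta$.}

Types $\mathsf a$ and $\mathsf b$ contribute nonnegatively, and type $\mathsf c$ contributes at least $-21p_1\epsilon$. In the first case, complete samples of type $\mathsf a$ contribute at least $p_1p_2\sqrt\epsilon/8$. In the second case, those lacking modality 2 contribute at least $p_1\lambda_2/8$. Both quantities are at least $22p_1\epsilon$, so $\Delta_1\ge p_1\epsilon\ge\delta$.

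\textbf{(D2)} \emph{If $w_2\le k\le w_1$ and $\nu_1\ge20k$ for some $k\ge h$, then $\Delta_2\ge\delta$.}

Type $\mathsf a$ contributes zero. Type $\mathsf b$ has margin at least $10h$ whenever modality 2 is present, so it contributes at least $-5e^{-10h}=-5\epsilon^{5/2}\ge-\delta$. Type $\mathsf c$ contributes nonnegatively. Its complete samples have negative margin and contribute at least $p_1p_2\epsilon/2=2\delta$.

\emph{Step 3: noise estimates.} Almost surely, the following hold for $i=1,2$, all large $s$ and all $t\ge s$:
\begin{align}
w_i^t-w_i^s&\ge\sum_{r=s}^{t-1}\eta_r\Big(\Delta_i^r-\frac\delta2\Big)-\frac1{12},\label{eq:n1}\\
t\,\nu_i^{t+1}&\ge n_i\sum_{r\le t}w_i^r-\frac{n_i}{10}\sum_{r\le t}|w_i^r|-\frac t4 .\label{eq:n2}
\end{align}
We use the following consequence of Hoeffding's lemma and Ville's inequality. If $\chi_r$ are martingale differences with predictable bounds $|\chi_r|\le q_r$, then for $\phi,u>0$,
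\begin{equation}\label{eq:ville}
\Pr\Big(\exists t:\ \sum_{r\le t}\chi_r\le-u-\frac\phi2\sum_{r\le t}q_r^2\Big)\le e^{-\phi u}.
\end{equation}
For \eqref{eq:n1}, apply this to the noise in \eqref{eq:model} from time $s$ on, with $q_r=C\eta_r$, $\phi=\delta/(2C^2\eta_s)$ and $u=1/12$. Then $\phi q_r^2/2\le\delta\eta_r/4$, and also $|R^r|\le\delta\eta_r/4$ for large $r$. The failure probability is at most $\exp(-cs^\alpha)$.

For \eqref{eq:n2}, fix $t$. By \eqref{eq:proto}, $t\nu_{i,y}^{t+1}=\sum_{r\le t}w_i^r\hat n^r$, where $\hat n^r$ is bounded and has conditional mean $n_i$. Bounded gradients give $|w^r|\le Ct^{1-\alpha}$ for $r\le t$. Apply \eqref{eq:ville} with $q_r=C|w_i^r|$, $u=t/4$ and $\phi=ct^{\alpha-1}$, where $c$ is small enough that $\phi q_r^2/2\le n_i|w_i^r|/10$. The failure probability is at most $\exp(-ct^\alpha/4)$.

Both probabilities are summable, so the Borel--Cantelli lemma proves the claim. From now on we fix a sample path on which it holds.

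\emph{Step 4: a barrier principle.} Let $\tau$ be large, and let $k_r$ satisfy $0\le k_{r+1}-k_r\le\delta\eta_r/2$. Suppose $w_i^\tau\ge k_\tau$. Suppose also that $\Delta_i^r\ge\delta$ at every time $r\in[\tau,t)$ with $w_i^r<k_r$. Then
\begin{equation}\label{eq:bar}
w_i^t\ge k_t-\tfrac14 .
\end{equation}
To prove this, assume $w_i^t<k_t$, and let $s\in[\tau,t)$ be the last time with $w_i^s\ge k_s$. For large $\tau$, one step changes each of $w_i$ and $k$ by at most $1/12$. Thus $w_i^{s+1}-k_{s+1}\ge-1/6$. By \eqref{eq:n1}, this difference falls by at most $1/12$ between times $s+1$ and $t$.

For a constant barrier whose drift condition holds at all large times, the starting condition is eventually met. This follows from \eqref{eq:n1} and $\sum_r\eta_r=\infty$.

\emph{Step 5: reaching a fixed level.} By (D1) and the barrier $2h$, eventually $w_1\ge k:=2h-\frac14$. By \eqref{eq:n2}, $\liminf_t\nu_1^t\ge90k-\frac14>20k$. Then (D2) and the barrier $k$ give $w_2\ge2h-\frac12$ eventually. So there is $\tau_0$ such that $w_1^t,w_2^t\ge h+\frac12$ for all $t\ge\tau_0$. For all large $r$, \eqref{eq:n2} now gives
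\begin{equation}\label{eq:nu}
\nu_i^r\ge\frac{0.9\,n_i}{r-1}\sum_{s=\tau_0}^{r-1}w_i^s-\frac12 .
\end{equation}

\emph{Step 6: growth.} Take $\tau$ much larger than $\tau_0$, and set
\[
k_t=\min\Big\{\frac{ht}\tau,\ \frac{\delta\eta}2\,t^{1-\alpha}\Big\}.
\]
For large $\tau$ we have $k_\tau=h$. The sequence $k_t$ increases and $k_t/t$ does not, so $k_{t+1}-k_t\le k_t/t\le\delta\eta_t/2$.

We prove by induction that $w_1^t,w_2^t\ge k_t$ for all $t\ge\tau_0$. Step 5 covers $t\le\tau$. Let $t>\tau$, and assume the claim at earlier times. For $r\in[\tau,t]$ and $\tau_0\le s<r$ we have $w_i^s\ge k_s\ge sk_r/r$. Since $\tau$ is large relative to $\tau_0$,
\[
\frac1{r-1}\sum_{s=\tau_0}^{r-1}w_i^s\ge0.49\,k_r .
\]
Using \eqref{eq:nu} and $k_r\ge1$, we obtain
\[
\nu_1^r\ge44k_r-\tfrac12\ge20\big(k_r+\tfrac14\big),\qquad \nu_2^r\ge2k_r-\tfrac12\ge k_r+\tfrac12 .
\]
By (D1), we may apply \eqref{eq:bar} to $w_1$ with the barrier $k_r+\frac12$. This gives $w_1^r\ge k_r+\frac14$ throughout $[\tau,t]$. By (D2), we may then apply it to $w_2$ with the barrier $k_r+\frac14$. This gives $w_2^t\ge k_t$ and completes the induction.

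For large $t$ we have $k_t=\frac{\delta\eta}2t^{1-\alpha}$, which proves the almost sure bound. By \eqref{eq:coer} and Fatou's lemma, $\Ex F(\Theta^t)\ge ct^{1-\alpha}$ for large $t$. The matching upper bound follows from $|\Theta^t|\le Ct^{1-\alpha}$. Summing over $t$ gives $\Reg_T\asymp T^{2-\alpha}$. \hfill$\square$

\end{document}
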